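# A One-Step Proof of the Multi-source Adaptation Bound under Target Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the generalization bound of Redko, Courty, Flamary and Tuia for multi-source domain adaptation under *target shift*. We prove it by writing the gap between the target and source risks as one integral against a signed measure and splitting that integral once. The proof needs no lemma and gives a stronger, two-sided bound. When the labels are the classes, this bound vanishes as soon as the class proportions match. The original statement asks only for a convex loss, and in that form it is false. We show that our argument covers every bounded nonnegative loss for which it is true.

## 1 INTRODUCTION

A classifier is often trained on several labeled collections and then used on a population in which the same classes occur with other frequencies. This form of domain adaptation (DA) is called target shift. Redko et al. (2019, Proposition 2) bound the resulting target risk by three terms: a weighted source risk, a term proportional to the mismatch of class proportions, and a joint error. This bound is their main theoretical result and the reason for estimating the proportions.

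Bounds of this shape come from Ben-David et al. (2010) and Mansour et al. (2009). The usual proof passes from the target to the sources through a reference hypothesis, with one triangle inequality on each side. A compact version appears in Wang and Mao (2024, Appendix D.3). Awasthi et al. (2023, Section 5.3) also use a reference hypothesis, to bound a labeled discrepancy by an unlabeled one. A known drawback of the usual bound is that the joint error remains even when there is no shift. Germain et al. (2015) avoid this in a PAC-Bayesian setting, and Stavropoulos (2026) addresses a related defect by changing the benchmark. For target shift, Tachet des Combes et al. (2020) bound the risk gap through the class-wise errors of the classifier, without a discrepancy term.

In this paper, we subtract the two risks before making any estimate. The mass shared by the sources and the target then cancels, and one pointwise inequality finishes the proof. The reference hypothesis and the triangle inequality are the classical ingredients, and we claim neither. The usual proof is already short, so the saving in length is modest: one identity replaces a chain of inequalities and a separate discrepancy computation, and it yields a stronger conclusion. We have not seen the supplement containing the proof of Redko et al., so we compare with the shortest derivation we know from the works above.

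Section 2 gives the setting and recalls that derivation. Section 3 contains the new proof and determines the losses for which the bound holds. Section 4, which is independent of the rest, treats the two other propositions contributed by Redko et al. The main proof is given in full in Section 3.1, and the proofs of Propositions 2–4 are in the Supplementary Material.

## 2 DISCREPANCY BOUNDS

### 2.1 Basics and Notations

Let $P_0\neq P_1$ be the distributions of two classes on an input space $\Omega$. The inputs of the $K$ sources and of the target follow

$$P_S^k=(1-\pi_S^k)P_0+\pi_S^kP_1,\qquad P_T=(1-\pi_T)P_0+\pi_TP_1 .$$

Fix weights $\alpha_k\ge0$ with sum $1$, and write $\tau=\pi_T-\sum_k\alpha_k\pi_S^k$ for the mismatch of proportions.

Labels lie in a Borel set $\mathcal Y$ with $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$. A domain $D$ is a distribution $Q_D$ on $\Omega\times\mathcal Y$ with input marginal $P_D$. Redko et al. use arbitrary labeling functions $f_D$, one per domain, which is the case where $Q_D$ is the law of $(x,f_D(x))$.

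Let $\mathcal H$ be a class of measurable maps $\Omega\to\{0,1\}$. A loss is a bounded Borel function $l:\{0,1\}\times\mathcal Y\to[0,\infty)$. This includes every finite nonnegative function that is convex in $y\in[0,1]$. Omitting the argument $x$ of hypotheses, we set

$$\epsilon_D(h)=\int l(h,y)\,dQ_D,\qquad \epsilon_S^{\alpha}=\sum_k\alpha_k\epsilon_S^k,\qquad \lambda=\inf_{g\in\mathcal H}\big(\epsilon_S^\alpha(g)+\epsilon_T(g)\big),$$

$$\operatorname{disc}_l(P,P')=\sup_{h,g\in\mathcal H}\Big|\int l(h,g)\,d(P'-P)\Big| .$$

The bound of Redko et al. states that for all $h\in\mathcal H$,

$$\epsilon_T(h)\le\epsilon_S^\alpha(h)+|\tau|\operatorname{disc}_l(P_0,P_1)+\lambda. \tag{1}$$

### 2.2 The Usual Argument

Suppose that $l$ is symmetric and obeys the triangle inequality. With $P_S^\alpha=\sum_k\alpha_kP_S^k$ and $g\in\mathcal H$, one first proves the general DA bound

$$\begin{aligned}
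\epsilon_T(h)&\le\epsilon_T(g)+\textstyle\int l(h,g)\,dP_T\\
&\le\epsilon_T(g)+\textstyle\int l(h,g)\,dP_S^\alpha+\operatorname{disc}_l(P_S^\alpha,P_T)\\
&\le\epsilon_T(g)+\epsilon_S^\alpha(g)+\epsilon_S^\alpha(h)+\operatorname{disc}_l(P_S^\alpha,P_T).
\end{aligned}$$

One then minimizes over $g$ and expands the mixtures to obtain $\operatorname{disc}_l(P_S^\alpha,P_T)=|\tau|\operatorname{disc}_l(P_0,P_1)$. Every error of $g$ on the mass common to both sides is paid for twice.

## 3 DOMAIN ADAPTATION UNDER TARGET SHIFT

### 3.1 The Bound and Its Proof

We use one property of the loss:

$$|l(a,y)-l(a,b)|\le l(b,y)\qquad\text{for all } a,b\in\{0,1\},\ y\in\mathcal Y. \tag{2}$$

This is the reverse triangle inequality. It holds for the losses of Section 2.2, in particular for the absolute and zero-one losses. Section 3.2 shows that some such assumption is necessary and handles all remaining losses.

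Let $\nu=Q_T-\sum_k\alpha_kQ_S^k$, and let $|\nu|$ be its total variation measure.

**Proposition 1.** *Assume (2), and put $\lambda_\nu=\inf_{g\in\mathcal H}\int l(g,y)\,d|\nu|$. Then for every $h\in\mathcal H$,*

$$|\epsilon_T(h)-\epsilon_S^\alpha(h)|\le|\tau|\operatorname{disc}_l(P_0,P_1)+\lambda_\nu . \tag{3}$$

*Moreover $\lambda_\nu\le\lambda$, so (1) holds.*

*Proof.* The risk gap is $\int l(h,y)\,d\nu$, and the input marginal of $\nu$ is $\tau(P_1-P_0)$. Hence, for any $g\in\mathcal H$,

$$\epsilon_T(h)-\epsilon_S^\alpha(h)=\tau\int l(h,g)\,d(P_1-P_0)+\int\big[l(h,y)-l(h,g)\big]\,d\nu . \tag{4}$$

In absolute value, the first term is at most $|\tau|\operatorname{disc}_l(P_0,P_1)$, and by (2) the second is at most $\int l(g,y)\,d|\nu|$. Taking the infimum over $g$ gives (3). Finally, $|\nu|\le Q_T+\sum_k\alpha_kQ_S^k$ gives $\lambda_\nu\le\lambda$. ∎

**What the cancellation gains.** Let the labels be the classes, so that $Q_D=(1-\pi_D)P_0\otimes\delta_0+\pi_DP_1\otimes\delta_1$, and take the zero-one loss. Then $|\nu|=|\tau|(P_0\otimes\delta_0+P_1\otimes\delta_1)$. With $e_i(g)=P_i(g\ne i)$, inequality (3) becomes

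$$|\epsilon_T(h)-\epsilon_S^\alpha(h)|\le|\tau|\Big(\operatorname{disc}_l(P_0,P_1)+\inf_{g\in\mathcal H}\big[e_0(g)+e_1(g)\big]\Big).$$

At $\tau=0$ this is exact, whereas (1) keeps the slack $\lambda=2\inf_g\epsilon_T(g)$.

Both bounds have a limitation in this model. If $\mathcal H$ contains a constant classifier, comparing it with $g$ gives $\operatorname{disc}_l(P_0,P_1)\ge1-e_0(g)-e_1(g)$. The factor in parentheses is then at least $1$, and both bounds follow from the elementary estimate $|\epsilon_T(h)-\epsilon_S^\alpha(h)|=|\tau|\,|e_1(h)-e_0(h)|\le|\tau|$.

### 3.2 Losses for Which the Bound Holds

Redko et al. state (1) for every convex loss. This fails for the squared loss, even when $\mathcal H$ contains all classifiers and each $f_D$ is the true posterior probability of class $1$.

**Counterexample.** Take $l(a,y)=(a-y)^2$, $\Omega=\{0,*,1\}$ and $P_i=\frac34\delta_*+\frac14\delta_i$. Let $K=1$, $\pi_S=\frac12$ and $\pi_T=\frac18$. The posteriors are $f_D(0)=0$, $f_D(1)=1$ and $f_D(*)=\pi_D$. Let $h$ and $g$ be correct at $0$ and $1$, with $h(*)=1$ and $g(*)=0$. Then

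$$\epsilon_T(h)=\tfrac{147}{256},\quad \epsilon_S(h)=\epsilon_S(g)=\tfrac{48}{256},\quad \epsilon_T(g)=\tfrac{3}{256},\quad |\tau|\operatorname{disc}_l(P_0,P_1)=\tfrac38\cdot\tfrac14=\tfrac{24}{256}.$$

The right side of (1) is at most $\frac{123}{256}$, which is less than $\epsilon_T(h)$.

The next result shows that our argument misses no loss for which (1) is valid. Let $\Phi$ be the set of functions on $\{0,1\}^2$ of the form

$$\varphi(a,b)=\theta_1l(a,b)+\theta_2l(b,a)+\theta_3l(a,a)+\theta_4l(b,b),\qquad\textstyle\sum_i|\theta_i|\le1 .$$

**Proposition 2.** *For a given $\mathcal Y$ and loss $l$, the following are equivalent.*

*(i) Inequality (1) holds in every instance given by labeling functions.*

*(ii) There is $\psi=\varphi+\kappa$, with $\varphi\in\Phi$ and $\kappa\in\mathbb R$, such that $|l(a,y)-\psi(a,b)|\le l(b,y)$ for all $a,b,y$.*

*(iii) Inequality (3) holds in every instance.*

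*If $l(0,0)=l(1,1)=0$, these conditions are equivalent to (2). If, in addition, $\mathcal Y=[0,1]$ and $l$ is convex in $y$, they hold exactly when $l(a,y)=c|a-y|$ for some $c\ge0$.*

Thus, when correct predictions cost nothing, Proposition 1 already covers every valid loss. For other valid losses, the proof is (4) with $\psi(h,g)$ in place of $l(h,g)$.

## 4 ESTIMATION OF CLASS PROPORTIONS

Redko et al. also state two results on estimating the target proportions among $C$ classes. Each needs a correction, after which it follows from a classical argument. We write $\Delta_C$ for the probability simplex.

### 4.1 Identifiability

Let $P_1,\dots,P_C$ be distributions on $\mathbb R^d$ with finite second moments. Put $P^\pi=\sum_i\pi_iP_i$, and let $W$ be the optimal transport cost for the squared Euclidean distance. Proposition 3 of Redko et al. asserts that $W$ identifies the proportions whenever no $P_i$ is a convex combination of the others. The exact condition is the familiar one for finite mixtures (Yakowitz and Spragins, 1968; for target shift, see Garg et al., 2020).

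**Proposition 3.** *The map $\pi\mapsto W(P^\pi,P^{\pi^T})$ on $\Delta_C$ has $\pi^T$ as its only minimizer, for every $\pi^T\in\Delta_C$, if and only if $P_1,\dots,P_C$ are linearly independent. The hypothesis of Redko et al. is equivalent to this for $C\le3$, but not for $C=4$.*

### 4.2 The Bregman Projection

For each source $k$, let $\zeta^{(k)}$ be a matrix with positive entries whose rows carry class labels, with every class present. Let $w_k>0$ sum to $1$. The projection problem of Redko et al. is to minimize

$$\sum_kw_k\sum_{i,j}\gamma^{(k)}_{ij}\Big(\log\frac{\gamma^{(k)}_{ij}}{\zeta^{(k)}_{ij}}-1\Big) \tag{5}$$

over $p\in\Delta_C$ and matrices $\gamma^{(k)}\ge0$ whose rows of class $c$ have total mass $p_c$. Denote by $z^{(k)}_c$ the total mass of those rows in $\zeta^{(k)}$.

**Proposition 4.** *Let $Z=\sum_c\prod_k(z_c^{(k)})^{w_k}$. The unique minimizer of (5) is*

$$\hat p_c=\frac1Z\prod_k\big(z_c^{(k)}\big)^{w_k},\qquad \hat\gamma^{(k)}_{ij}=\frac{\hat p_c}{z_c^{(k)}}\,\zeta^{(k)}_{ij}\quad\text{for each row $i$ of class $c$}.$$

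This is a class-wise form of the barycenter projection of Benamou et al. (2015). The formula printed in Proposition 4 of Redko et al. omits $Z$ and equalizes the row sums within each class, which this constraint does not require. For example, with $K=C=1$, the column $\zeta=(\frac13,\frac23)^\top$ is its own projection, while the printed formula returns $(\frac12,\frac12)^\top$.

## 5 CONCLUSIONS

The target shift bound follows from the single identity (4). Subtracting the domains first removes the intermediate DA bound, makes the estimate two-sided, and charges the reference hypothesis only for mass on which the domains differ. Convexity alone does not imply the bound, and the same identity, with $\psi$ where needed, proves it for every loss for which it is valid.

## SUPPLEMENTARY MATERIAL

### Proof of Proposition 2

**(ii) implies (iii).** Identity (4) remains true with $\psi(h,g)$ in place of $l(h,g)$. The constant $\kappa$ integrates to zero against $P_1-P_0$. Each of $l(h,g)$, $l(g,h)$, $l(h,h)$ and $l(g,g)$ occurs in the definition of the discrepancy. Both terms are therefore bounded as before.

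**(iii) implies (i).** This follows from $\lambda_\nu\le\lambda$, which uses only $l\ge0$.

**(i) implies (ii).** Define

$$U(a,b)=\sup_y\,[l(a,y)-l(b,y)],\qquad V(a,b)=\inf_y\,[l(a,y)+l(b,y)].$$

The inequality in (ii) says exactly that $U\le\psi\le V$.

Take $\Omega=\{0,1\}^2$, $K=1$ and $\mathcal H=\{h,g\}$, where $h(a,b)=a$ and $g(a,b)=b$. Let $P_0=p$ and $P_1=q$ be distinct distributions on $\Omega$. By (1),

$$[\epsilon_T(h)-\epsilon_T(g)]-[\epsilon_S(h)+\epsilon_S(g)]\le|\tau|\operatorname{disc}_l(p,q).$$

Let $\pi_S\to0$ and $\pi_T\to1$ with the labeling functions fixed. Then optimize those functions at each of the four points. This gives

$$\langle q,U\rangle-\langle p,V\rangle\le\operatorname{disc}_l(p,q)=\max_{\varphi\in\Phi}\langle q-p,\varphi\rangle,$$

which extends to $p=q$ by continuity. Equivalently,

$$\max_{(p,q)}\ \min_{\varphi\in\Phi}\ \big[\langle q,U-\varphi\rangle+\langle p,\varphi-V\rangle\big]\le0 .$$

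Von Neumann's minimax theorem says that max and min commute for a function on a product of two polytopes that is affine in each argument. Hence some $\varphi\in\Phi$ satisfies $\max(U-\varphi)+\max(\varphi-V)\le0$. With $\kappa=\max(U-\varphi)$, we obtain $U\le\varphi+\kappa\le V$.

**The special cases.** Condition (2) is (ii) with $\psi=l$. If $l(0,0)=l(1,1)=0$, taking $y=b$ in (ii) forces $\psi(a,b)=l(a,b)$, so the two conditions coincide.

In this case, taking $y=a$ in (2) gives $l(a,b)\le l(b,a)$, so $l(0,1)=l(1,0)=:c$. Taking $(a,b)=(0,1)$ gives $c\le l(0,y)+l(1,y)$. If $l$ is convex in $y\in[0,1]$, then $l(0,y)\le cy$ and $l(1,y)\le c(1-y)$. Both must therefore be equalities, that is, $l(a,y)=c|a-y|$. Conversely, this loss satisfies (2). ∎

### Proof of Proposition 3

The function $\sqrt W$ is a metric on distributions with finite second moments (Villani, 2009, Chapter 6). The minimizers are thus exactly the $\pi\in\Delta_C$ with $\sum_i(\pi_i-\pi_i^T)P_i=0$, and independence gives uniqueness.

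Suppose instead that $\sum_iv_iP_i=0$ with $v\ne0$. Comparing total masses gives $\sum_iv_i=0$. For uniform $\pi^T$ and small $t>0$, the vector $\pi^T+tv$ is then a second minimizer.

Such a $v$ has entries of both signs. If $C\le3$, one sign occurs at a single index $i$, and $P_i=\sum_{j\ne i}(-v_j/v_i)P_j$ is a convex combination. Conversely, any such convex combination is a linear dependence.

For $C=4$, let $P_1,\dots,P_4$ be uniform on $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{4,1\}$. No support contains another, so no $P_i$ is a convex combination of the others. Yet $P_1+P_3=P_2+P_4$. ∎

### Proof of Proposition 4

We verify directly an instance of the Pythagorean identity of Csiszár (1975). The pair $(\hat p,\hat\gamma)$ is feasible. For any feasible $(p,\gamma)$, each $\gamma^{(k)}$ has total mass $1$, so (5) equals

$$\sum_kw_k\sum_{i,j}\gamma^{(k)}_{ij}\log\frac{\gamma^{(k)}_{ij}}{\hat\gamma^{(k)}_{ij}}+\sum_cp_c\sum_kw_k\log\frac{\hat p_c}{z_c^{(k)}}-1 .$$

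The middle term is the constant $-\log Z$. The first term is a positive combination of relative entropies between probability matrices. It is nonnegative and vanishes only when $\gamma=\hat\gamma$, which also forces $p=\hat p$. ∎
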